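\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf Largest Gaps between Singular Values for Products of Truncated Unitary Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n$ singular values of a product of truncated Haar unitary matrices show GUE, critical or Gaussian local statistics according as a modified depth-to-width ratio $\Delta$ tends to zero, to a constant or to infinity. We prove that this classification does not extend to the largest gap, and we locate the points where it fails. For $n^{-o(1)}\le\Delta\le O(\log n)$ we find the leading order of the largest bulk gap between logarithmic singular values, and we prove Gumbel fluctuations about an implicit centering. In this range the GUE value is attained if and only if $\Delta\sqrt{\log n}\to0$, and the value predicted by Gaussian gaps if and only if the local ratio is at least $(1-o(1))\log n$. The departure from the GUE is governed by an explicit rate function, which comes from the conformal map of a parallel-plate capacitor.
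\end{abstract}

\section{Introduction and main results}

\subsection{Introduction}

A product of $M$ independent random matrices of size $n$ has two classical limits. For fixed $n$ and large $M$ one is in the ergodic theory of Furstenberg and Kesten \cite{FK60}. For fixed $M$ and large $n$ one expects the statistics of a single large random matrix. The determinantal formulas for Ginibre factors \cite{AKW13} and truncated unitary factors \cite{KKS16} make it possible to let both parameters grow. For Ginibre factors this was done by Akemann, Burda and Kieburg \cite{ABK19} and by Liu, Wang and Wang \cite{LWW23}, who found a transition at $M\asymp n$. Gu and Liu \cite{GL25} extended it to the following model.

\begin{itemize}
\item {\bf Truncated product model:} Let $v_0=0$, $v_j\ge0$ and $m_j\ge n+\max(v_{j-1},v_j)$ be integers. Put $Y_M=T_M\cdots T_1$, where the factors are independent and $T_j$ is an $(n+v_j)\times(n+v_{j-1})$ corner of a Haar unitary matrix of size $m_j$.
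\end{itemize}

Their modified depth-to-width ratio (DWR) is $\Delta=\Delta(0)$, where
\begin{equation}
\Delta(u)=\sum_{j=0}^M\frac1{n+v_j-nu}-\sum_{j=1}^M\frac1{m_j-nu},\qquad 0\le u<1,
\end{equation}
is the local DWR near the singular value of index $nu$. The phases in \cite{GL25} are these.
\begin{itemize}
\item {\bf High DWR ($\Delta\to\infty$):} the logarithm of a given singular value is asymptotically Gaussian.
\item {\bf Moderate DWR ($\Delta$ has a finite positive limit):} critical kernels arise, with parameter $\lim\Delta(u)$ in the bulk.
\item {\bf Low DWR ($\Delta\to0$):} the Airy kernel arises at the edge. The sine kernel is obtained in the bulk for nearly square factors with a common limit of $m_j/n$.
\end{itemize}

These statements concern windows that contain a bounded number of singular values. To see how far they can be strengthened, we test them on the largest gap. This statistic involves only two neighbouring points, but it is decided by events of probability about $1/n$. The closest earlier work is as follows.
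\begin{itemize}
\item[(i)] Ben Arous and Bourgade \cite{BB13} proved that the largest GUE gap in a bulk interval is asymptotically $\pi^{-1}\sqrt{8\log n}$ times the largest mean spacing there. Feng and Wei \cite{FW} obtained Gumbel fluctuations. There are extensions to Wigner matrices \cite{Bou22,LLM20} and to unitary invariant ensembles \cite{Cha26}.
\item[(ii)] The constant in (i) comes from the probability $\exp(-(1+o(1))\pi^2s^2/8)$ of a hole of $s$ mean spacings in the sine process. Dyson \cite{Dys62} derived it from an electrostatic problem; see \cite{Wid94} for a proof.
\item[(iii)] The critical processes also arise from the GUE with an equally spaced external source \cite{Joh04,ABK20,Ahn}. Claeys and Wang \cite{CW14} solved the one-interval equilibrium problem for such a source by conformal mapping.
\item[(iv)] In the critical regime, Berezin and Strahov \cite{BS22} studied the gap probability at the edge, and Berezin \cite{Ber26} studied rigidity and variance saturation.
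\end{itemize}
We know of no earlier result on the largest gap of a long product. The arguments for the GUE do not carry over directly. The kernels of products are not Hermitian, and Dyson's exponent turns out to be wrong once $s$ is of order $1/\Delta$.

\vspace{0.5em}
\noindent{\bf Notations:}
\begin{itemize}
\item $x_1\le\dots\le x_n$ are the eigenvalues of $-\log(Y_M^*Y_M)$, so $x_i$ belongs to the $i$-th largest singular value. For any ordered vector $x$ we write $g_i=x_{i+1}-x_i$.
\item All parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ and $b/a$ are bounded. Our statements hold along arbitrary sequences, and are therefore uniform in the indices.
\item $[a]$ is the integer part, $a\wedge b$ is the minimum, and $\|\cdot\|$ is the operator norm.
\end{itemize}

\subsection{Main results}

Our standing assumption is
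\begin{equation}\label{ass}
\log\Delta=o(\log n).
\end{equation}
It allows all three phases and puts no other restriction on the dimensions. We need two rate functions. The first, $J$, is given in terms of a parameter $\tau\in(0,\infty)$ by
\begin{equation}\label{defJ}
\ell=4\pi\max_{\theta\in\R}\sum_{m=1}^\infty\frac{\sin m\theta}{\sinh m\tau},\qquad
J(\ell)=2\pi^4\sum_{m=1}^\infty\frac{m^2}{\sinh^2m\tau}.
\end{equation}
We show in Section \ref{secvar} that this defines a convex differentiable function on $(0,\infty)$, that $J(\ell)/\ell^2$ is strictly increasing, and that
\begin{equation}\label{Jasym}
J(\ell)\sim\frac{\pi^2\ell^2}8\quad(\ell\to0),\qquad J(\ell)\sim\frac{\ell^3}{24}\quad(\ell\to\infty).
\end{equation}
The second is
\begin{equation}
P(s)=\frac14\sum_{j=1}^\infty(s-2j+1)_+^2 .
\end{equation}
For sequences of a gap length $\ell$ and a local DWR $\gamma$, we distinguish two cases and define $I(\ell,\gamma)$ accordingly:
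\begin{itemize}
\item[(A)] $\ell/\gamma\to\infty$, and $I(\ell,\gamma)=J(\ell)/\gamma^2$;
\item[(B)] $\gamma\to\infty$ while $\ell/\gamma$ has a limit in $(1,\infty)$, and $I(\ell,\gamma)=\gamma P(\ell/\gamma)$.
\end{itemize}

\begin{theorem}{\bf(Large gap probability)}\label{thmtail}
Assume \eqref{ass}, let $i/n$ stay in a compact subset of $(0,1)$, and put $\gamma=\Delta(i/n)$. If $(\ell,\gamma)$ is in case {\rm(A)} or {\rm(B)} and $I(\ell,\gamma)=O(\log n)$, then
\begin{equation}
-\log\PP(g_i>\ell)\sim I(\ell,\gamma).
\end{equation}
\end{theorem}

Now fix $0<u_0<u<1$ and put
\begin{equation}
G_n=\max_{u_0n\le i\le un}g_i,\qquad\gamma=\Delta(u).
\end{equation}

\begin{theorem}{\bf(Largest gap)}\label{thmmax}
Assume \eqref{ass} and $\gamma/\log n\to c\in[0,\infty)$. Take the formula for $I$ from {\rm(A)} if $c=0$ and from {\rm(B)} if $c>0$. Define $\ell_n$ and $\vartheta_n$ by
\begin{equation}
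I(\ell_n,\gamma)=\log n,\qquad\vartheta_n=\partial_\ell I(\ell_n,\gamma).
\end{equation}
Then $G_n/\ell_n\to1$ in probability. Moreover, there are deterministic $\beta_n\sim\ell_n$ such that
\begin{equation}
\lim_{n\to\infty}\PP\big(\vartheta_n(G_n-\beta_n)\le\xi\big)=\exp(-e^{-\xi}),\qquad\xi\in\R.
\end{equation}
\end{theorem}

By \eqref{Jasym}, the largest gap passes through four regimes:
\begin{equation}\label{four}
\ell_n\sim
\begin{cases}
\pi^{-1}\gamma\sqrt{8\log n},&\gamma\sqrt{\log n}\to0,\\
J^{-1}(\kappa^2),&\gamma\sqrt{\log n}\to\kappa\in(0,\infty),\\
(24\gamma^2\log n)^{1/3},&\gamma\sqrt{\log n}\to\infty,\ \gamma/\log n\to0,\\
\gamma P^{-1}(1/c),&\gamma/\log n\to c\in(0,\infty).
\end{cases}
\end{equation}
Nothing changes at $\Delta\asymp1$. The third line covers the whole critical phase, together with parts of the GUE and Gaussian phases.

The next theorem gives the exact reach of the two outer phases. The value in its second part is the one obtained by treating each gap as Gaussian with mean $\gamma$ and variance $2\gamma$.

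\begin{theorem}{\bf(Range of the GUE and Gaussian laws)}\label{thmsharp}
Under the assumptions of Theorem \ref{thmmax}, the following hold, with convergence in probability.\\
$\mathtt{(i)}$ {\bf(GUE law)} $\pi G_n/(\gamma\sqrt{8\log n})\to1$ if and only if $\Delta\sqrt{\log n}\to0$.\\
$\mathtt{(ii)}$ {\bf(Gaussian law)} $G_n/(\gamma+2\sqrt{\gamma\log n})\to1$ if and only if $c\ge1$.
\end{theorem}

For example, take $v_j=0$, $m_j=2n$ and $M=[n(\log n)^{-1/4}]$. This product satisfies the hypotheses of the sine kernel theorem in \cite{GL25}. Yet $G_n/\gamma$ has order $(\log n)^{5/12}$, whereas the GUE order is $(\log n)^{1/2}$.

\begin{remark}
The theorems also hold for products of rectangular complex Ginibre matrices, with $m_j=\infty$ in $\Delta(u)$. Indeed, for each $n$ the gaps converge in law as $m_j\to\infty$, the limit laws are continuous, and the $m_j$ may be taken arbitrarily large. On the other hand, \eqref{ass} excludes polynomially small $\Delta$, and in particular fixed $M$. We identify $\beta_n$ only to leading order.
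\end{remark}

The proofs do not use the correlation kernel. We write the $x_i$ as the eigenvalues of a Wishart matrix with a variance profile, an identity in law that is implicit in \cite{BP08,DW09,BGS20,BS25}. Each bulk gap is then almost a function of a small diagonal block. Disjoint blocks are independent, and each is close to a GUE with an equally spaced source. For that model we use the entropy identity behind the transport inequalities of Talagrand \cite{Tal96}, Bobkov and Ledoux \cite{BL00} and Cordero-Erausquin \cite{Cor17}. It expresses the cost of a gap as a sum of nonnegative terms, so a local law of large numbers is enough to give the sharp exponent.

Section \ref{sec2} reduces the three theorems to the Gaussian model. Section \ref{sec3} treats that model and solves the variational problem which leads to \eqref{defJ}.

\section{Proofs of Theorems \ref{thmtail}, \ref{thmmax} and \ref{thmsharp}}\label{sec2}

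Put $N=[n^{1/20}]$ and $\delta=n^{-1/200}$. Let $\mu_\gamma$ be the law of the increasingly ordered eigenvalues of
\begin{equation}\label{gmodel}
\gamma\diag(1,2,\dots,10N)+\sqrt\gamma\,\mathsf G,
\end{equation}
where $\mathsf G$ is a GUE matrix with density proportional to $e^{-\tr\mathsf G^2/2}$. The following theorem is proved in Section \ref{sec3}.

\begin{theorem}{\bf(Gaussian model)}\label{thmg}
Each function $\ell\mapsto\mu_\gamma(g_k>\ell)$ is log-concave. If $\gamma=n^{o(1)}$, there is a set $\mathcal R_\gamma$, consisting of all but $o(N)$ of the integers in $[2N,8N]$, with the following properties. Let $(\ell,\gamma)$ be in case {\rm(A)} or {\rm(B)} with $I=I(\ell,\gamma)=O(\log n)$, and let $k\ne k'$ belong to $\mathcal R_\gamma$. Then\\
$\mathtt{(i)}$ $-\log\mu_\gamma(g_k>\ell)\sim I$;\\
$\mathtt{(ii)}$ the lower limit of $-I^{-1}\log\mu_\gamma(g_k\wedge g_{k'}>\ell)$ is greater than $1$, and it is at least $2$ if $|k-k'|\gamma/\ell\to\infty$.
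\end{theorem}

By \eqref{Jasym} and continuity, in both cases
\begin{equation}\label{Iorder}
I(\ell,\gamma)\asymp(\ell/\gamma)^2(1+\ell)\to\infty,\qquad I(\ell',\gamma')\sim I(\ell,\gamma)\ \text{ if }\ell'\sim\ell,\ \gamma'\sim\gamma .
\end{equation}

Let $(b_l)$ be the concatenation, over $j=1,\dots,M$, of the lists $v_j,v_j+1,\dots,m_j-n-1$. For $1\le i\le n$ put
\begin{equation}
\sigma_{il}=\frac1{n+1-i+b_l},\qquad\gamma_i=\sum_l\sigma_{il}^2 .
\end{equation}
Call $i$ a bulk index if $i/n$ lies in a fixed compact subset of $(0,1)$. Telescoping gives
\[
\Delta(u)=\frac1{n-nu}+\sum_l\frac1{(n-nu+b_l)(n-nu+b_l+1)} .
\]
Hence, under \eqref{ass}, every bulk index satisfies
\begin{equation}\label{gam}
\sigma_{il}\le C/n,\qquad\gamma_i\sim\Delta(i/n)\asymp\Delta .
\end{equation}
We write $Z\prec z$ if $\PP(|Z|>n^\varepsilon z)\le n^{-p}$ for all fixed $\varepsilon,p>0$ and all large $n$. The same notation is used for deterministic quantities, so that $\Delta\prec1$ and $1/\Delta\prec1$.

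\subsection{Proof of Theorem \ref{thmtail}}

We use three lemmas, which are proved after the theorem. Let $X$ be a matrix with $n$ rows and independent centered circular complex Gaussian entries, with $\E|X_{jl}|^2=\sigma_{jl}$. Put $H=XX^*$.

\begin{lemma}\label{lemw}
The ordered eigenvalues of $H$ have the same law as $(x_1,\dots,x_n)$.
\end{lemma}

From now on the $x_i$ are the eigenvalues of $H$. For an interval of indices $B$, label the eigenvalues of the principal block $H_{BB}$ increasingly by the elements of $B$, and let $g_i^B$ be their gaps.

\begin{lemma}\label{lemloc}
If $i$ is a bulk index, $B\supset[i-N,i+N]$ and $|B|\le10N$, then $g_i-g_i^B\prec N^{-1/8}$.
\end{lemma}

\begin{lemma}\label{lemcomp}
Fix $p>0$. Uniformly in bulk indices $i$, in integers $2N\le k\le k+d\le8N$ and in $\ell$,
\begin{equation}\label{comp}
\begin{split}
(1-o(1))\,\mu_{\gamma_i}(g_k\wedge g_{k+d}>\ell+\delta)-n^{-p}&\le\PP(g_i\wedge g_{i+d}>\ell)\\
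&\le(1+o(1))\,\mu_{\gamma_i}(g_k\wedge g_{k+d}>\ell-\delta)+n^{-p}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmtail}]
Apply \eqref{comp} with $d=0$ and $k\in\mathcal R_{\gamma_i}$. We have $\delta=o(\ell)$ and $\gamma_i\sim\gamma$. By Theorem \ref{thmg} and \eqref{Iorder}, both Gaussian probabilities equal $\exp(-(1+o(1))I(\ell,\gamma))$. Since $I(\ell,\gamma)=O(\log n)$, the term $n^{-p}$ is negligible for large $p$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemw}]
Put $\rho=(n,n-1,\dots,1)$ and
\[
\mathcal J_x(z)=\int_{U(n)}e^{-\tr(\diag(z)U\diag(x)U^*)}\,dU .
\]
By the Harish-Chandra--Itzykson--Zuber formula, this is $\det[e^{-z_jx_k}]/\prod_{j<k}(z_j-z_k)$ times a factor independent of $z$. Let $R$ be the triangular factor in the QR decomposition of $Y_M$. The law of $Y_M^*Y_M$ is invariant under unitary conjugation. The Gelfand--Naimark formula (see \cite[Section 2]{Ahn}) therefore says that
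\begin{equation}\label{GN}
\E\Big[\prod_jR_{jj}^{2\xi_j}\,\Big|\,x\Big]=\frac{\mathcal J_x(\rho+\xi)}{\mathcal J_x(\rho)},\qquad\xi\in[0,\infty)^n.
\end{equation}

Decomposing one factor at a time shows that $R$ is the product of the triangular factors of independent $(n+v_q)\times n$ truncations, $q=1,\dots,M$. The top $n+v$ rows of an $m\times n$ Ginibre matrix equal such a truncation times the triangular factor of the whole Ginibre matrix, and these two are independent. For an $m\times n$ Ginibre matrix, the squared diagonal entries of the triangular factor are independent Gamma variables with shapes $m+1-j$. Dividing the Mellin transforms, we get
\[
\E\prod_jR_{jj}^{2\xi_j}=\prod_{j,q}\frac{\Gamma(\rho_j+v_q+\xi_j)\,\Gamma(\rho_j+m_q-n)}{\Gamma(\rho_j+v_q)\,\Gamma(\rho_j+m_q-n+\xi_j)}
=\prod_{j,l}\frac1{1+\xi_j\sigma_{jl}}=\E e^{-\sum_j\xi_jH_{jj}} .
\]

The density of $X$ is $e^{-\tr(\diag(\rho)H)}$ times a function invariant under $X\mapsto UX$. So the conditional expectation of $e^{-\sum\xi_jH_{jj}}$, given the spectrum $x$ of $H$, is again the right side of \eqref{GN}. Thus $\int\mathcal J_x(\rho+\xi)\mathcal J_x(\rho)^{-1}\nu(dx)$ is the same for the two spectral laws $\nu$. This integral is the Laplace transform of the image of $\mathcal J_x(\rho)^{-1}\nu(dx)\,dU$ under $(x,U)\mapsto U\diag(x)U^*$, evaluated at any Hermitian matrix with spectrum $\rho+\xi$. Such matrices fill a set with nonempty interior, so the integrals determine $\nu$.
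\end{proof}

\begin{proof}[Proof of Lemma \ref{lemloc}]
Subtracting a scalar does not change gaps. We work with $\widehat H=H-\E H_{ii}=D+W$, where $W=H-\E H$ and $D=\diag(d_j)$. The identity $\sigma_{jl}-\sigma_{il}=(j-i)\sigma_{il}\sigma_{jl}$ gives, for $j\ne i$,
\begin{equation}\label{dj}
\frac{d_j}{j-i}=\sum_l\sigma_{il}\sigma_{jl}\ge\frac\Delta2,\qquad
\frac{\sigma_{jl}}{|j-i|}\le\sigma_{il}\Big(\frac1{|j-i|}+\frac1{n+1-j}\Big).
\end{equation}
It also gives $\sigma_{jl}=\sigma_{il}(1+O(N/n))$ for $j\in B$.

\emph{Step 1: a weighted norm bound.} Let $F$ be the complement of $B$. Let $Q$ be diagonal, with $Q_{jj}=|d_j|$ on $F$ and $Q_{jj}=N$ on $B$. Let $z_l$ be the columns of $Q^{-1/2}X$. By \eqref{dj},
\begin{equation}\label{zl}
\E|z_l|^2\prec\sigma_{il},\qquad\Big\|\sum_l\sigma_{il}\,\E z_lz_l^*\Big\|\prec\frac1N .
\end{equation}
The noncommutative Rosenthal inequality \cite{JX03} implies that independent centered Hermitian $n\times n$ matrices $Z_l$ satisfy
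\[
\E\Big\|\sum_lZ_l\Big\|^p\le C_p\,n\Big(\Big\|\sum_l\E Z_l^2\Big\|^{p/2}+\sum_l\E\|Z_l\|^p\Big),\qquad p\ge2.
\]
For $Z_l=z_lz_l^*-\E z_lz_l^*$ we have $\E Z_l^2=\E|z_l|^2\,\E z_lz_l^*$ and $\sum_l\E\|Z_l\|^p\prec\sum_l\sigma_{il}^p\prec n^{2-p}$. Apply the inequality to $Z_l$ and to $\sigma_{il}Z_l$, with $p$ large. With \eqref{zl}, this gives the first two of the bounds
\begin{equation}\label{norms}
\|Q^{-1/2}WQ^{-1/2}\|\prec N^{-1/2},\qquad
\Big\|\sum_l\sigma_{il}z_lz_l^*\Big\|\prec N^{-1},\qquad
\sum_l\sigma_{il}|z_l|^2\prec1 .
\end{equation}
The third follows from Minkowski's inequality. In particular $\|W_{BB}\|\prec N^{1/2}$ and $\|Q_{FF}^{-1/2}W_{FB}\|\prec1$. Below we discard events whose probability is smaller than every power of $1/n$.

\emph{Step 2: removing $F$.} For $|E|\le N^{5/8}$, the matrix $Q_{FF}^{-1/2}(\widehat H_{FF}-E)Q_{FF}^{-1/2}$ differs from $\sgn D_{FF}$ by $\prec N^{-3/8}$ in norm. So $\widehat H_{FF}-E$ is invertible and has one negative eigenvalue for each index to the left of $B$. Moreover $\Sigma(E)=W_{BF}(\widehat H_{FF}-E)^{-1}W_{FB}$ satisfies, uniformly in $E$,
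\[
\|\Sigma(0)\|\prec1,\qquad\|\Sigma(E)-\Sigma(0)\|\prec N^{-3/8}.
\]
Let $j\in\{i,i+1\}$, and let $\lambda_j$ be the eigenvalue of $\widehat H_{BB}-\Sigma(0)$ with label $j$. Weyl's inequality gives $\lambda_j\prec N^{1/2}$. The number of negative eigenvalues of $\widehat H-E$ is the sum of those numbers for $\widehat H_{FF}-E$ and for its Schur complement $\widehat H_{BB}-\Sigma(E)-E$. Taking $E=\lambda_j\pm N^{-1/4}$, we conclude that the $j$-th eigenvalue of $\widehat H$ is within $N^{-1/4}$ of $\lambda_j$.

\emph{Step 3: $\Sigma(0)$ is almost scalar near $i$.} Put $B_0=\{j:|j-i|\le N^{3/4}\}$, and condition on the rows $X_F$. Then $\Sigma(0)=X_BAX_B^*$ with the fixed matrix $A=X_F^*\widehat H_{FF}^{-1}X_F$. Let $\widetilde A_{ll'}=\sqrt{\sigma_{il}\sigma_{il'}}A_{ll'}$ and $\alpha=\tr\widetilde A$. By Step 2 and \eqref{norms}, $\widetilde A$ has trace norm $\prec1$ and operator norm $\prec N^{-1}$. Its Hilbert--Schmidt norm is thus $\prec N^{-1/2}$, and $\alpha\prec1$.

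For a unit vector $e$ supported on $B_0$, the vector $X_B^*e$ has independent Gaussian entries with variances $\sigma_{il}(1+O(N/n))$. So the conditional mean of $e^*\Sigma(0)e$ differs from $\alpha$ by $\prec N/n$. By Bernstein's inequality for Gaussian quadratic forms, its deviation from the mean is at most $C(\sqrt t\,\|\widetilde A\|_{\rm HS}+t\|\widetilde A\|)$ with probability at least $1-2e^{-t}$. Take $t=10|B_0|$ and a $\frac14$-net of at most $9^{2|B_0|}$ unit vectors. For $V=\Sigma(0)-\alpha$ we obtain
\[
\|V_{B_0B_0}\|\prec N^{-1/8},\qquad\|V\|\prec1 .
\]

\emph{Step 4: removing $V$.} Let $0\le t\le1$, and let $\psi$ be a unit eigenvector of $\widehat H_{BB}-tV$ with label $j\in\{i,i+1\}$. Its eigenvalue is $\prec N^{1/2}$, so the eigenvalue equation gives $|D_{BB}\psi|\prec N^{1/2}$. By \eqref{dj}, the part of $\psi$ outside $B_0$ has norm $\prec N^{-1/4}$. Hence $\psi^*V\psi\prec N^{-1/8}$, uniformly in $t$. The eigenvalue is continuous and piecewise analytic in $t$, with derivative $-\psi^*V\psi$ for such an eigenvector. So $\lambda_j+\alpha$ differs by $\prec N^{-1/8}$ from the eigenvalue of $\widehat H_{BB}$ with label $j$. The shift $\alpha$ is the same for $j=i$ and $j=i+1$, and Step 2 completes the proof.
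\end{proof}

\begin{proof}[Proof of Lemma \ref{lemcomp}]
Take $B=i-k+\{1,\dots,10N\}$. Lemma \ref{lemloc} applies to both $i$ and $i+d$. Write $X_{jl}=\sqrt{\sigma_{jl}}\,\xi_{jl}$ and $\xi_l=(\xi_{jl})_{j\in B}$, and put
\[
W^0=\sum_l\sigma_{il}(\xi_l\xi_l^*-1).
\]
Each entry of $W_{BB}-W^0$ is a Gaussian polynomial of degree two with second moment $O(\gamma_iN^2/n^2)$. So $\|W_{BB}-W^0\|\prec N^2/n$. By \eqref{dj}, also $d_j-\gamma_i(j-i)\prec N^2/n$ on $B$.

We now run Lindeberg's replacement argument with a smoothing kernel that keeps the errors multiplicative. Identify Hermitian matrices on $B$ with $\R^{|B|^2}$ by the standard orthonormal coordinates, and let $|\cdot|_1$ be the $\ell^1$ norm. Let $Z$ be independent of everything else, with independent coordinates of density $\lambda/(\pi\cosh\lambda t)$, where $\lambda=N^2$. Then $\|Z\|\prec1/N$. The density $f$ of $Z$ plus any independent vector satisfies
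\[
|\partial^\beta f|\le C\lambda^{|\beta|}f\quad(|\beta|\le3),\qquad f(z+h)\le e^{\lambda|h|_1}f(z).
\]
The matrices $\Xi=\sigma_{il}(\xi_l\xi_l^*-1)$ and $\Xi'=\sigma_{il}\mathsf G$ are centered and have the same covariance. The variables $\lambda|\Xi|_1$ and $\lambda|\Xi'|_1$ have subexponential norm $O(N^4\sigma_{il})=o(1)$. Taylor's formula gives
\[
|\E f(z-\Xi)-\E f(z-\Xi')|\le C(N^4\sigma_{il})^3f(z),
\]
and $\E f(z-\Xi')\ge f(z)/2$. Replace the summands of $W^0$ one at a time by independent GUE matrices. Since $N^{12}\sum_l\sigma_{il}^3\prec N^{12}/n$, the densities of $W^0+Z$ and $\sqrt{\gamma_i}\,\mathsf G+Z$ have ratio $1+o(1)$, uniformly on the whole space.

A perturbation of norm $\varepsilon$ changes each gap by at most $2\varepsilon$. All the changes of gaps made above are $\prec N^{-1/8}$, so their sum is less than $\delta$ outside an event of probability $o(n^{-p})$. This proves \eqref{comp}.
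\end{proof}

\subsection{Proof of Theorem \ref{thmmax}}

\begin{proof}[Proof of Theorem \ref{thmmax}]
All sums over $i$ run over $[u_0n,un]$. There $\gamma_i\asymp\gamma$ and $\gamma_i\le(1+o(1))\gamma$, and $\gamma_i\sim\gamma$ for the last $[n/\log n]$ indices. Choose $k_i\in\mathcal R_{\gamma_i}$, put $p_i(\ell)=\mu_{\gamma_i}(g_{k_i}>\ell)$, and define $\beta_n$ by
\[
\sum_ip_i(\beta_n)=1 .
\]
If $c=0$, then \eqref{Jasym} forces $\ell_n/\gamma\to\infty$, which is case (A). If $c>0$, then $\ell_n/\gamma\to s=P^{-1}(1/c)>1$, which is case (B).

It suffices to argue along subsequences on which $\ell_n\to L\in[0,\infty]$. For $t$ near $1$ we then have $I(t\ell_n,\gamma)/\log n\to\Lambda(t)$. In case (A), $\Lambda(t)$ is $t^2$, $J(tL)/J(L)$ or $t^3$. In case (B) it is $P(ts)/P(s)$. Always $\Lambda$ is differentiable, with $\Lambda(1)=1$ and $\Lambda'(1)>0$. By convexity,
\begin{equation}\label{theta}
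\vartheta_n\ell_n\sim\Lambda'(1)\log n,\qquad\text{and hence}\qquad\vartheta_n\delta\to0 .
\end{equation}
Both formulas for $I$ satisfy $I(\ell,\gamma')\ge(\gamma/\gamma')I(\ell,\gamma)$ for $\gamma'\le\gamma$. So for $\ell\sim t\ell_n$, Theorem \ref{thmg} gives
\begin{equation}\label{pi}
-\log p_i(\ell)\sim I(\ell,\gamma_i)\ge(1-o(1))\frac\gamma{\gamma_i}\Lambda(t)\log n,
\end{equation}
with asymptotic equality when $\gamma_i\sim\gamma$. Thus $\sum_ip_i(t\ell_n)=n^{1-\Lambda(t)+o(1)}$, and $\beta_n\sim\ell_n$.

Next we compute the expected number of exceedances. Put $\beta_n'=\beta_n-\sqrt{\log n}/\vartheta_n\sim\ell_n$. By \eqref{pi}, the indices with $\gamma_i<(1-\varepsilon)\gamma$ contribute $o(1)$ to $\sum_ip_i(\beta_n')$. This holds for each fixed $\varepsilon>0$, and hence for some sequence $\varepsilon_n\to0$. For the other indices, the convex functions $t\mapsto-\log p_i(t\ell_n)/\log n$ converge to $\Lambda$. Their slopes at points tending to $1$ therefore converge to $\Lambda'(1)$. By \eqref{theta}, $p_i(\beta_n+\xi/\vartheta_n)\sim e^{-\xi}p_i(\beta_n)$ for these indices. Consequently
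\begin{equation}\label{mean}
\sum_ip_i(\beta_n+\xi/\vartheta_n)\to e^{-\xi},\qquad\xi\in\R .
\end{equation}

Let $B_i=[i-N,i+N]$ and $A_i=\{g_i^{B_i}>\beta_n+\xi/\vartheta_n\}$. Lemmas \ref{lemloc} and \ref{lemcomp}, with \eqref{theta}--\eqref{mean}, give $\sum_i\PP(A_i)\to e^{-\xi}$ and $\PP(A_i)\le n^{-1+o(1)}$. The event $A_i$ depends only on the rows of $X$ in $B_i$, so it is independent of the family $\{A_j:|j-i|>2N\}$. The Chen--Stein bound \cite[Theorem 1]{AGG89} then reads
\begin{equation}\label{CS}
\Big|\PP\Big(\bigcap_iA_i^c\Big)-e^{-\sum_i\PP(A_i)}\Big|\le\sum_{|i-j|\le2N}\PP(A_i)\PP(A_j)+\sum_{0<|i-j|\le2N}\PP(A_i\cap A_j).
\end{equation}
The first sum is at most $Nn^{-1+o(1)}$. For every $1\le d\le2N$ there is a $k$ with $k,k+d\in\mathcal R_{\gamma_i}$. Also $\ell_n/\gamma_i=O(\sqrt{\log n})$ by \eqref{Iorder}. So the same two lemmas, Theorem \ref{thmg} $\mathtt{(ii)}$ and \eqref{pi} give, for some $\varepsilon>0$,
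\[
\PP(A_i\cap A_{i+d})\le\begin{cases}n^{-1-\varepsilon},&1\le d\le\log n,\\ n^{-2+o(1)},&\log n<d\le2N.\end{cases}
\]
Hence the right side of \eqref{CS} tends to zero, and $\max_ig_i^{B_i}$ has the stated Gumbel limit. By Lemma \ref{lemloc} and \eqref{theta}, so does $G_n$. Finally $G_n/\ell_n\to1$, because $\vartheta_n\ell_n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thmsharp}}

\begin{proof}[Proof of Theorem \ref{thmsharp}]
We may replace $G_n$ by $\ell_n$. If $c=0$, then
\[
\Big(\frac{\pi\ell_n}{\gamma\sqrt{8\log n}}\Big)^2=\frac{\pi^2\ell_n^2}{8J(\ell_n)} .
\]
Since $J(\ell)/\ell^2$ increases strictly from $\pi^2/8$, this tends to $1$ exactly when $\ell_n\to0$, that is, when $\gamma^2\log n\to0$. If $c>0$, then $\ell_n=O(\gamma)$ and the ratio tends to $0$. As $\gamma\asymp\Delta$, this proves $\mathtt{(i)}$.

For $\mathtt{(ii)}$, if $c=0$ then $\ell_n\le C(\gamma^2\log n)^{1/3}=o(\sqrt{\gamma\log n})$. If $c>0$, the ratio tends to $1$ exactly when $P(s)=(s-1)^2/4$ at $s=1+2/\sqrt c$. This happens if and only if $s\le3$, that is, $c\ge1$.
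\end{proof}

\section{Large gaps in the Gaussian model}\label{sec3}

In this section $\mu=\mu_\gamma$, and expectations are taken under $\mu$. The Harish-Chandra--Itzykson--Zuber formula and the Vandermonde evaluation of $\det[e^{jx_k}]$ show that $\mu$ has density proportional to $e^{-\mathcal H}$ on $\{x_1<\dots<x_{10N}\}$, where
\begin{equation}
\mathcal H(x)=\frac1{2\gamma}\sum_j(x_j-\gamma j)^2+\sum_{i<j}w(x_j-x_i),\qquad w(r)=-\log r-\log(1-e^{-r}).
\end{equation}
For $L>0$ put
\begin{equation}
\omega_L(t)=L^2w''(Lt)=\frac1{t^2}+\frac{L^2}{4\sinh^2(Lt/2)},\qquad R_L(r',r)=\int_r^{r'}\omega_L(t)(r'-t)\,dt,
\end{equation}
and extend both to $L=0$ by $\omega_0(t)=2/t^2$. The function $\omega_L$ decreases in $L$. With $\phi(t)=t-1-\log t\ge0$ we have
\begin{equation}\label{Rb}
\phi(r'/r)\le R_L(r',r)\le2\phi(r'/r),\qquad R_L(\lambda r',\lambda r)=R_{\lambda L}(r',r).
\end{equation}
In particular $\mathcal H$ is convex. The log-concavity claimed in Theorem \ref{thmg} then follows from Pr\'ekopa's theorem on marginals. The remainder in the first order Taylor expansion of $\mathcal H$ is
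\begin{equation}\label{breg}
\begin{split}
\mathcal B(y,x)&=\mathcal H(y)-\mathcal H(x)-\nabla\mathcal H(x)\cdot(y-x)\\
&=\frac1{2\gamma}\sum_j(y_j-x_j)^2+\sum_{i<j}R_1(y_j-y_i,x_j-x_i),
\end{split}
\end{equation}
and every term on the last line is nonnegative.

\subsection{Proof of Theorem \ref{thmg}}

We need two facts about $\mu$. Their proofs close this subsection.

\begin{lemma}\label{lemmom}
For all $j$, all $p\ge1$ and all real coefficients $c_j$,
\begin{gather}
\E g_j\ge\gamma,\qquad\sum_j(\E g_j-\gamma)\le C\sqrt{\gamma N},\label{m1}\\
\|g_j\|_{L^p}\le C_p\,\E g_j,\qquad\|1/g_j\|_{L^{7/4}}\le C/\gamma,\label{m2}\\
\Var\Big(\sum_jc_jg_j\Big)\le\sum_jc_j^2\,\E g_j^2,\qquad\Var g_j\le2\gamma .\label{m3}
\end{gather}
\end{lemma}

\begin{lemma}\label{lement}
For every nonempty open convex set $A$ of ordered vectors,
\begin{equation}\label{entlow}
-\log\mu(A)\ge\E\inf_{y\in A}\mathcal B(y,x).
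\end{equation}
Let $\Phi$ be a linear map that preserves strict ordering, is triangular in some order of the coordinates, and has positive diagonal. Then
\begin{equation}\label{entup}
-\mu(\Phi x\in A)\log\mu(A)\le\E\,\mathcal B(\Phi x,x)+\sum_j\phi(\Phi_{jj})+\log2 .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thmg}]
Let $\mathcal R_\gamma$ consist of the $k\in[2N,8N]$ with
\[
\sum_{|j-k|\le N^{1/8}}(\E g_j-\gamma)\le\gamma N^{-1/8}.
\]
By \eqref{m1}, this omits at most $CN^{3/4}\gamma^{-1/2}=o(N)$ integers. Take $k\in\mathcal R_\gamma$ and shift the labels so that $k=0$. Put
\[
s=\ell/\gamma,\qquad a_j=(j-\tfrac12)/s .
\]
By \eqref{Iorder}, $s=O(\sqrt{\log n})$. For fixed $K$, Lemma \ref{lemmom} gives, uniformly in $|c_j|\le1$,
\begin{equation}\label{lln}
\E\Big(\frac1\ell\sum_{|j|\le Ks}c_j(g_j-\gamma)\Big)^2\le N^{-1/4}+C_K\min\Big(\frac1s,\frac1\gamma\Big)\to0 .
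\end{equation}

Pass to a subsequence on which $\ell\to L\in[0,\infty]$. Let $\mathfrak m$ be the vague limit of $s^{-1}\sum_j\delta_{a_j}$. It is Lebesgue measure in case (A). In case (B) it is a lattice measure, and then $L=\infty$. A \emph{profile} is a nondecreasing real function $f$ on the support of $\mathfrak m$ such that $f(a)-f(-a)\ge1$ for $a>0$. Define the speed $\Theta$ and the energy $\mathcal E_L$ by
\begin{align*}
\Theta&=s^2,&\mathcal E_L(f)&=\frac L2\int(f(a)-a)^2da+\iint_{a<b}R_L\big(f(b)-f(a),b-a\big)\,da\,db&&(L<\infty),\\
\Theta&=s^2\ell,&\mathcal E_\infty(f)&=\frac12\int(f(a)-a)^2\,\mathfrak m(da)&&(L=\infty).
\end{align*}
The first integral is absent when $L=0$. The next lemma is proved in Section \ref{secvar}.

\begin{lemma}\label{lemvar}
$\mathtt{(a)}$ The minimum of $\mathcal E_L$ over profiles equals $e_L:=\lim I/\Theta\in(0,\infty)$.\\
$\mathtt{(b)}$ In case {\rm(A)}, the only jump of a minimizer is at $0$, and it has size $1$. In case {\rm(B)}, all increments of a minimizer other than the central one are less than $1$.\\
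$\mathtt{(c)}$ For each $\varepsilon>0$ there are $\eta>0$ and a compactly supported function $\chi:[0,\infty)\to[0,1-\eta]$ with $\int\chi>\frac12$, such that $f(a)=a+\sgn(a)\int_{|a|}^\infty\chi$ has $\mathcal E_L(f)\le e_L+\varepsilon$.
\end{lemma}

\emph{Upper bounds on the probabilities.} Put $\bar x=(x_0+x_1)/2$. By \eqref{lln} and monotonicity,
\begin{equation}\label{flat}
\max_{|a_j|\le K}\Big|\frac{x_j-\bar x}\ell-a_j\Big|\to0\qquad\text{for every }K
\end{equation}
in probability. Along a further subsequence, and on a common probability space, this holds almost surely. Fix a realization for which it holds. Consider ordered vectors $y$ with $y_1-y_0>\ell$, along any subsequence on which $\mathcal B(y,x)=O(\Theta)$.

Let $f_n$ be the step function equal to $(y_j-\bar x)/\ell$ on $((j-1)/s,j/s]$. If $L=0$, use $y_0$ in place of $\bar x$. These functions are nondecreasing and locally uniformly bounded. For $L>0$ the bound comes from the first sum in \eqref{breg}. For $L=0$ it comes from the second sum and the lower bound in \eqref{Rb}. By Helly's theorem, a subsequence converges to a profile $f$. Divide \eqref{breg} by $\Theta$ and use \eqref{flat} and the scaling in \eqref{Rb}. Fatou's lemma gives
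\begin{equation}\label{fatou}
\liminf\Theta^{-1}\mathcal B(y,x)\ge\mathcal E_L(f)\ge e_L .
\end{equation}

Suppose that $y$ has a second gap larger than $\ell$, at a position $k'\ne0$. We may assume that $k'/s$ converges in $[-\infty,\infty]$. If the limit is finite, then $f$ has a second jump, or a jump of size at least $2$ at the origin, or a second lattice increment of size at least $1$. By Lemma \ref{lemvar} $\mathtt{(b)}$, the last inequality in \eqref{fatou} is then strict. If the limit is infinite, we arrange \eqref{flat} around $k'$ as well, and extract a profile at each position. The terms of \eqref{breg} with all indices within $Ks$ of $0$ are eventually distinct from those with all indices within $Ks$ of $k'$. Applying Fatou's lemma to both groups and letting $K\to\infty$, we get the lower bound $2e_L$.

In all three situations we have bounded $\liminf\Theta^{-1}\inf_{y\in A}\mathcal B(y,x)$ from below almost surely, where $A$ is the convex event in question. Now use \eqref{entlow} and Fatou's lemma for the expectation. This proves $\mathtt{(ii)}$, and also $-\log\mu(g_0>\ell)\ge(1-o(1))I$.

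\emph{Lower bound on the probability.} Take $\chi$ and $f$ from Lemma \ref{lemvar} $\mathtt{(c)}$. For $j\ne0$, let $\chi_j$ be the average of $\chi$ over $[(|j|-\frac12)/s,(|j|+\frac12)/s]$. Define
\[
(\Phi x)_j=x_j+U_j,\qquad U_j=\sum_{q\ge j}\chi_qg_q\quad(j\ge1),\qquad U_j=-\sum_{q<j}\chi_qg_q\quad(j\le0).
\]
This map multiplies $g_j$ by $1-\chi_j$ for $j\ne0$ and adds the freed length to $g_0$. It is triangular when the coordinates are ordered from the outside inwards. It moves only the points with $|j|\le Ks$, for some fixed $K$. So $\sum_j\phi(\Phi_{jj})=O(s)=o(\Theta)$. By \eqref{lln},
\begin{equation}\label{Uj}
U_j/\ell-\big(f(a_j)-a_j\big)\to0\quad\text{in }L^2,\text{ uniformly in }j.
\end{equation}
Since $2f(a_1)\ge2\int\chi>1$, the central gap of $\Phi x$ exceeds $\ell$ with probability tending to $1$. By \eqref{entup}, it remains to show that
\begin{equation}\label{recov}
\Theta^{-1}\E\,\mathcal B(\Phi x,x)\to\mathcal E_L(f).
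\end{equation}

The first sum in \eqref{breg} is handled by \eqref{Uj}. Let $R_{ij}$ be the term of the second sum with indices $i<j$. It vanishes unless $|i|\wedge|j|\le Ks$. Put $z=(U_j-U_i)/(x_j-x_i)$. If $i\le0<j$, then $z\ge0$. Otherwise $\eta-1\le z\le0$, and so $R_{ij}\le C$. In both situations \eqref{Rb} gives $R_{ij}\le C\min(|z|,z^2)\le C|z|^{5/4}$. By \eqref{m2} and the inequality between harmonic and arithmetic means,
\[
\|U_j\|_{L^p}\le C_p\ell,\qquad\Big\|\frac1{x_j-x_i}\Big\|_{L^{7/4}}\le\frac1{(j-i)^2}\sum_{q=i}^{j-1}\Big\|\frac1{g_q}\Big\|_{L^{7/4}}\le\frac C{\gamma(j-i)} .
\]
H\"older's inequality now yields
\[
\|R_{ij}\|_{L^{6/5}}\le C\|z\|_{L^{3/2}}^{5/4}\le C(a_j-a_i)^{-5/4}.
\]
Consider the function on $\{a<b,\ |a|\wedge|b|\le K+1\}$ that equals $(b-a)^{-5/4}$ for $a<0<b$ and $1\wedge(b-a)^{-5/4}$ otherwise. It is integrable, and a multiple of it dominates the step function formed by the $\E R_{ij}$. Hence $\sum\E R_{ij}=O(s^2)$, which proves \eqref{recov} for $L=\infty$.

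For $L<\infty$, let $(a_i,a_j)\to(a,b)$ with $a<b$ both nonzero. Then $R_{ij}\to R_L(f(b)-f(a),b-a)$ in probability by \eqref{flat} and \eqref{Uj}, and in mean by the $L^{6/5}$ bound. Dominated convergence gives \eqref{recov}. Letting $\varepsilon\to0$ finishes the proof of $\mathtt{(i)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemmom}]
Delete the last row and column of \eqref{gmodel} to get eigenvalues $x'$, and the first row and column to get eigenvalues $x''$. Then $x''$ has the law of $x'+\gamma$. By interlacing, $x_j'$ and $x_j''$ lie in $[x_j,x_{j+1}]$. So $\E g_j\ge\E(x_j''-x_j')=\gamma$. Also $\sum_jg_j\le(10N-1)\gamma+2\sqrt\gamma\|\mathsf G\|$. This proves \eqref{m1}.

For a nonnegative log-concave random variable $Z$ and a fixed $p>-1$, the moment $\E Z^p$ is comparable to $(\E Z)^p$, with constants depending only on $p$; see \cite{Gue99}. Applied to $g_j$, this gives the first bound in \eqref{m2}. The function $e^{-\mathcal H}/g_j$ is still log-concave. Hence the density of $g_j$ is proportional to $r$ times the density of such a variable $Z$. Therefore
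\[
\E g_j^{-7/4}=\frac{\E Z^{-3/4}}{\E Z}\le C\Big(\frac{\E Z^2}{\E Z}\Big)^{-7/4}=C(\E g_j)^{-7/4},
\]
which gives the second bound.

The Brascamp--Lieb inequality \cite{BL76} states that $\Var h\le\E\langle(\nabla^2\mathcal H)^{-1}\nabla h,\nabla h\rangle$. Here $\langle\nabla^2\mathcal H\,e,e\rangle\ge\gamma^{-1}|e|^2+\sum_j(e_{j+1}-e_j)^2/g_j^2$ for every vector $e$. So \eqref{m3} follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lement}]
For \eqref{entlow} we may assume, by exhaustion, that $A$ is bounded. Let $\Phi$ be the Knothe map from $\mu$ to $\mu(\cdot\,|A)$, which matches successive conditional quantiles. It is triangular and bounded. Its $j$-th component is increasing and continuously differentiable in $x_j$, because the conditional densities are log-concave. For this map, and also for the linear map in the statement, let $\nu$ be the law of $\Phi x$. The change of variables formula gives
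\begin{align*}
\log\frac{d\nu}{d\mu}(\Phi x)&=\mathcal H(\Phi x)-\mathcal H(x)-\sum_j\log\partial_j\Phi_j\\
&=\mathcal B(\Phi x,x)+\sum_j\phi(\partial_j\Phi_j)+\sum_j\big[(\Phi_j-x_j)\partial_j\mathcal H-\partial_j(\Phi_j-x_j)\big].
\end{align*}
The function $e^{-\mathcal H}$ is smooth up to the boundary, vanishes there, and has Gaussian decay. Integration by parts in $x_j$ shows that each bracket has mean zero. So the relative entropy is
\[
\mathrm{Ent}(\nu|\mu)=\E\,\mathcal B(\Phi x,x)+\sum_j\E\,\phi(\partial_j\Phi_j).
\]
For the Knothe map the left side is $-\log\mu(A)$, and $\phi\ge0$ gives \eqref{entlow}. For the linear map, \eqref{entup} follows from the entropy inequality $-\nu(A)\log\mu(A)\le\mathrm{Ent}(\nu|\mu)+\log2$.
\end{proof}

\subsection{Proof of Lemma \ref{lemvar} and properties of $J$}\label{secvar}

\begin{proof}
\emph{Step 1: passing to the counting function.} Let $L<\infty$. For a profile $f$, let $A$ be its generalized inverse and put $\varphi(x)=A(x)-x$. Jumps of $f$ correspond to intervals on which $\varphi$ has slope $-1$. We claim that
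\begin{equation}\label{dir}
\mathcal E_L(f)=\mathcal D_L(\varphi):=\frac L2\int\varphi^2+\frac12\int_0^\infty\omega_L(t)\int\big(\varphi(x+t)-\varphi(x)\big)^2dx\,dt .
\end{equation}
Both $\frac12\int(f(a)-a)^2da$ and $\frac12\int\varphi^2$ equal the integral of $|x-a|$ over the region between the graph of $f$ and the diagonal. For the other term, write
\[
R_L(r',r)=\int_0^\infty\omega_L(t)\big[(t-r')_+\mathbf 1_{r>t}+(r'-t)_+\mathbf 1_{r<t}\big]dt,
\]
with $r'=f(b)-f(a)$ and $r=b-a$. Here $(t-r')_+$ is the length of $\{x:x<f(a),\ f(b)<x+t\}$, and $(r'-t)_+$ is the length of $\{x:f(a)<x,\ x+t<f(b)\}$. Integrate first in $(a,b)$, with $x$ and $t$ fixed. The two terms give triangles of areas
\[
\tfrac12\big(A(x+t)-A(x)-t\big)_+^2\qquad\text{and}\qquad\tfrac12\big(t-A(x+t)+A(x)\big)_+^2 .
\]
Tonelli's theorem proves \eqref{dir}. It also shows that $A$ is finite whenever the energy is finite.

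For $\varphi\in L^2$ and $L>0$, Plancherel's formula gives
\begin{equation}\label{symbol}
\mathcal D_L(\varphi)=\frac14\int\Big(|\xi|+\xi\coth\frac{\pi\xi}L\Big)|\widehat\varphi(\xi)|^2d\xi,\qquad\widehat\varphi(\xi)=\int\varphi(x)e^{-i\xi x}dx .
\end{equation}
For $L=0$ the multiplier is $2|\xi|$. We now minimize $\mathcal D_L$ over all $\varphi$ that have slope $-1$ on $[-\frac12,\frac12]$, and check afterwards that the minimizer comes from a profile. The even and odd parts of $\varphi$ are orthogonal for $\mathcal D_L$. So a minimizer is odd, up to an additive constant when $L=0$.

\emph{Step 2: the case $0<L<\infty$.} Replacing $\varphi$ by $L\varphi(\cdot/L)$ turns $L^2\mathcal D_L$ into $\mathcal D_1$, with the constraint $\varphi(x)=-x$ on $[-L/2,L/2]$. Let $h$ be the function on the upper half-plane $\C_+$ that vanishes on $\R$, equals $\varphi(x)$ at $x+i\pi$, and is harmonic with finite energy above and below the line $\R+i\pi$. By \eqref{symbol},
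\[
\mathcal D_1(\varphi)=\frac\pi2\int_{\C_+}|\nabla h|^2 .
\]
By the Dirichlet principle, the unique minimizer is obtained from the function $h_*$ that is harmonic off the slit $S=[-L/2,L/2]+i\pi$, equals $-\Re z$ on $S$, and vanishes on $\R$.

The slit domain is half of a parallel-plate capacitor, whose conformal map is classical \cite{Pal37}. Put
\[
\zeta(\theta)=2\pi\sum_{m\ge1}\frac{\sin m\theta}{\sinh m\tau},\qquad z(\theta)=i\pi+\zeta(\theta).
\]
The function $\zeta$ is a rescaled Jacobi zeta function with nome $e^{-\tau}$. It is odd, meromorphic and $2\pi$-periodic, and $\zeta(\theta+2i\tau)=\zeta(\theta)-2\pi i$. Modulo $2\pi$ and $2i\tau$, its only pole is a simple one at $i\tau$, with residue $2\pi$. Thus $z$ is real on $\Im\theta=\tau$ and has imaginary part $\pi$ on $\R$. By the argument principle, it maps the cylinder $\{0<\Im\theta<\tau\}/2\pi\mathbb Z$ conformally onto $\C_+\setminus S$, where $L=2\max_\R\zeta$.

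This is the first relation in \eqref{defJ}. The length $L$ is continuous in $\tau$, tends to $\infty$ as $\tau\to0$, and tends to $0$ as $\tau\to\infty$. It determines $\tau$, which is a conformal invariant of $\C_+\setminus S$. So $\tau\mapsto L$ is a homeomorphism of $(0,\infty)$.

On the cylinder, with $\theta=\theta_1+i\theta_2$,
\[
h_*=-2\pi\sum_{m\ge1}\frac{\sin m\theta_1\,\sinh m(\tau-\theta_2)}{\sinh^2m\tau}.
\]
Conformal invariance of the Dirichlet integral gives
\[
L^2\min\mathcal D_L=2\pi^4\sum_{m\ge1}\frac{m\cosh m\tau}{\sinh^3m\tau}=8\pi^4\sum_{m,j\ge1}mj^2e^{-2mj\tau}=2\pi^4\sum_{j\ge1}\frac{j^2}{\sinh^2j\tau}=J(L).
\]

We also need the shape of the minimizer off the slit. Put $\Psi(z)=\frac12z^2+\pi\zeta'(\theta(z))$. Since $z(i\tau+v)$ is odd in $v$, the poles of the two terms cancel, and $\Psi$ is bounded. It is real on $\R$, and $\Im\Psi=\pi\Re z$ on $S$. So $h_*=-\Im\Psi/\pi$.

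The elliptic function $\zeta'$ has order two, so its only zeros are the two real extrema of $\zeta$. It is positive on the upper side of $S$ and negative on the lower side. The jump of $\Psi$ across $S$ at $t+i\pi$ is therefore $\pi V(t)$ with $V>0$. Reflect $\Psi$ in $\R$ and apply Cauchy's formula:
\[
\Psi(z)=\Psi(\infty)+\frac1{2i}\int_{-L/2}^{L/2}V(t)\Big(\frac1{t+i\pi-z}-\frac1{t-i\pi-z}\Big)dt .
\]
Taking imaginary parts, we find for $|x|>L/2$ that
\[
h_*(x+i\pi)=-2\pi\int_{-L/2}^{L/2}\frac{V(t)\,dt}{(x-t)\big((x-t)^2+4\pi^2\big)} .
\]
Undoing the scaling, the minimizer $\varphi_L$ of $\mathcal D_L$ has the following properties:
\begin{equation}\label{shape}
\varphi_L\text{ is odd and continuous},\qquad\varphi_L\in H^{1/2}(\R),\qquad\varphi_L<0<\varphi_L'\ \text{ on }(\tfrac12,\infty).
\end{equation}

\emph{Step 3: the case $L=0$.} Here $\mathcal D_0(\varphi)$ is $\pi/2$ times the Dirichlet integral of the harmonic extension of $\varphi$ to both half-planes. Up to a constant, the minimizer is the trace of $\Re(\sqrt{z^2-1/4}-z)$. The Joukowski map turns its boundary values into $-\frac12\cos\theta$ on the unit circle, so its Dirichlet integral is $\pi/4$. Thus $\min\mathcal D_0=\pi^2/8$, and \eqref{shape} holds again.

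\emph{Step 4: properties of $J$.} As $\tau\to\infty$, \eqref{defJ} gives $\ell\sim8\pi e^{-\tau}$ and $J\sim8\pi^4e^{-2\tau}$. This is the first relation in \eqref{Jasym}. Next, $\mathcal D_L(\varphi)/L\ge\frac12\int\varphi^2$, and the two sides agree in the limit $L\to\infty$ for Lipschitz $\varphi$ of compact support. The infimum of $\frac12\int\varphi^2$ under our constraint is $1/24$, which gives the second relation. The multiplier in \eqref{symbol} is strictly increasing in $L$, and so $J(L)/L^2$ is strictly increasing.

By \eqref{shape}, $x+\varphi_L(x)$ is nondecreasing and is the inverse of a profile. After scaling, $J(L)$ is therefore the minimum of the convex functional $\mathcal E_1$ over nondecreasing functions that jump by at least $L$ at the origin. So $J$ is convex. Moreover $J(\ell)\le\ell^2\mathcal D_\ell(\varphi_L)$, with equality at $\ell=L$, and the right side is differentiable in $\ell$ by \eqref{symbol}. A convex function is differentiable at any point where a differentiable function touches it from above. Hence $J$ is differentiable.

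\emph{Step 5: conclusion.} For $L<\infty$, parts $\mathtt{(a)}$ and $\mathtt{(b)}$ follow from \eqref{dir}, \eqref{shape}, the uniqueness of $\varphi_L$, and $I/\Theta=J(\ell)/\ell^2$.

For $\mathtt{(c)}$, multiply $\varphi_L$ by a large dilate of a smooth even cutoff that equals $1$ near the origin and is nonincreasing on $[0,\infty)$. This changes it arbitrarily little in $H^{1/2}$ and keeps it nondecreasing on $(\frac12,\infty)$. The corresponding profile $f$ has the required form, with $\chi=1-f'$ compactly supported, $0\le\chi\le1$ and $\int\chi=\frac12$. Now replace $\chi(a)$ by $(1-\eta)\chi((1-\eta)^2a)$, whose integral exceeds $\frac12$. The factor $1-\eta$ does not increase the energy, since $\mathcal E_L$ is convex and vanishes at the identity. Dilation by $\lambda=(1-\eta)^{-2}$ replaces $\mathcal E_L$ by $\lambda^2\mathcal E_{\lambda L}\le\lambda^3\mathcal E_L$. It suffices to take $\eta$ small.

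For $L=\infty$, minimize separately over each pair $(f(a),f(-a))$. The unique minimizer is $f(a)=\sgn(a)\max(|a|,\frac12)$. Its energy is $1/24$ in case (A) and $\lim P(s)/s^3$ in case (B), which proves $\mathtt{(a)}$. In case (B) its noncentral increments are at most $\lim1/s<1$, so $\mathtt{(b)}$ holds in both cases. It corresponds to $\chi=\mathbf 1_{[0,1/2]}$, and the same modification of $\chi$ proves $\mathtt{(c)}$, because the energy is continuous in $\eta$.
\end{proof}

\end{document}
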